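# Thinned Noise Augmentation: Pure Differential Privacy for Latent-Variable Maximum Likelihood without Convexity or Bounded Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective perturbation normally requires a convex loss with bounded derivatives, a convex regularizer and an added ridge term. We study a different recipe: discard each record with probability $e^{-\epsilon}$, append one batch of data-independent fake records, and return the exact minimizer. We prove that it is $\epsilon$-differentially private for every latent-variable exponential family with bounded complete-data statistics, under any regularizer for which the minimum is attained. Examples include hidden Markov models, Bayesian networks with hidden nodes, Gaussian mixtures on bounded data, and tables with missing or censored entries. The noise depends only on the complete-data statistics, and our conditions on the noise and the discarding rate are necessary and sufficient. A Bayesian version privately releases an entire imputed table, using on average $e^{-\epsilon}$ fake records per cell. For $p$ mixture proportions under unbounded log loss, the method attains the minimax excess risk $\Theta(\log(1+p/(n\min\{\epsilon,1\})))$ with one convex program and no assumptions on the components or the data distribution. Under approximate privacy the discarded records can be recycled, which restores full asymptotic efficiency.

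**keywords**: differential privacy, EM algorithm, imputation, latent variables, noise augmentation, non-convex objective perturbation, subsampling

## 1 Introduction

### 1.1 Background

Objective perturbation gives differential privacy (DP) [2] to empirical risk minimization (ERM) by adding one random term to the objective. The solver stays the same, and its iterations need no privacy accounting. Li and Liu [1] proposed to take this idea much further. The random term should consist of fake records that ordinary software can read. Non-convex regularizers and one-sided noise should be allowed. The ridge term, and the budget spent on a Jacobian determinant, should be as small as possible.

Such a method would be especially useful for models with latent variables or missing data. Their solvers may need very many iterations, their objectives are not convex, and their log-likelihoods and scores are unbounded. One record can also change the imputed values of all the others. We show that fake records privatize these models, provided that some real records are discarded at random.

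### 1.2 Related Work

The analysis of objective perturbation in [3, 4, 5, 6] changes variables from the noise to the minimizer. It uses convexity, a gradient bound and a ridge term. Recent work considers random quadratic perturbations [7] and gradient descent on a perturbed objective [8]. The privacy argument of [1] holds the data-dependent weights of an iteration fixed and does not treat the boundary of its truncated noise, so we do not rely on it. For non-convex problems, Neel et al. [9, 10] obtain privacy from one exact minimization over a discrete parameter set. Their method for continuous parameters assumes a Lipschitz loss and uses many minimizations.

Private versions of the EM algorithm [11] add new noise in every iteration [12, 13, 14]. One draw is known to suffice when each record's sufficient statistics are observed [15]. The basic guarantees for the exponential mechanism and posterior sampling assume a bounded loss [16, 17]. Private hypothesis selection [18] works in total variation and searches a cover of the model. Imputing before a private analysis can multiply the sensitivity by the number of incomplete records [19]. Ye, Feldman and Talwar [20] found the private minimax Kullback–Leibler (KL) risk for a fully observed categorical variable.

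Several ingredients of our proofs are known. Shifting noise so that a given candidate still wins is the standard noisy-minimum argument, as in [9]. Our shift is the E-step of [11]. Subsampling turns weaker guarantees into DP in [21, 22], and one-sided noise appears in [23, 24, 25]. On its own, non-negative noise cannot give pure DP for a count [24]. Wishart noise was proposed in [26]. Our recycling step uses random allocation [27] and is related to subsample-and-aggregate estimation [28].

### 1.3 Our Contributions

We call the method *thinned noise augmentation* (TNA). It uses the fact that a negative marginal log-likelihood is *concave* in the natural parameter of the complete-data model. For concave losses, we show that adding a record cannot make any output much more likely. It can make some outputs impossible, and random discarding repairs exactly this defect.

The main result, Theorem 3, characterizes the noise laws and retention probabilities for which TNA is $\epsilon$-DP on all concave problems. To our knowledge, it is the first DP guarantee for one perturbed maximum likelihood fit in general latent-variable models. Theorem 5 extends the guarantee to a posterior draw together with the imputed sufficient statistics. Theorem 6 reuses the discarded records. Theorem 8 extends the sharp rate of [20] from observed categories to arbitrary, possibly misspecified, mixtures of known components.

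As in [9, 10], privacy is proved for a global minimizer. Finding it is a convex problem for mixture proportions and incomplete tables. In other models it can be computationally hard, and our results do not cover local optima.

## 2 Preliminaries

A data set $D$ is a finite multiset of records, and $D+d$ is $D$ with the record $d$ added. We write $P_D$ for the output law of a mechanism on $D$.

**Definition 1 (DP [2]).** A mechanism is $(\epsilon,\delta)$-DP if $P_{D+d}(A)\le e^\epsilon P_D(A)+\delta$ and $P_D(A)\le e^\epsilon P_{D+d}(A)+\delta$ for all $D$, $d$ and events $A$. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 2 (domination).** A mechanism is $\gamma$-dominated if $P_{D+d}(A)\le e^\gamma P_D(A)$ for all $D$, $d$ and $A$.

Given a random vector $b\in\mathbb R^p$ drawn independently of the data, consider

$$
\hat\theta(D,b)=\arg\min_{\theta\in\mathbb R^p}\{J(\theta|D)+b^T\theta\},\qquad J(\theta|D)=\sum_{d\in D}l(\theta|d)+R(\theta). \tag{1}
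$$

The regularizer $R:\mathbb R^p\to(-\infty,\infty]$ is any function that is finite somewhere and does not depend on $D$. Infinite values encode constraints. Fix a set $K\subseteq\mathbb R^p$.

**Assumption 1.** a) Each $l(\cdot|d):\mathbb R^p\to\mathbb R$ is concave, and for each $\theta$ there is a $t\in K$ with

$$
l(\theta'|d)\le l(\theta|d)+t^T(\theta'-\theta)\quad\text{for all }\theta'. \tag{2}
$$

b) The noise $b$ has a Lebesgue density, and for each $D$ the minimum in (1) is attained almost surely.

The minimizer is then almost surely unique and measurable (see S.2). The *shift constant* of $b$ is the smallest $\gamma$ such that

$$
\Pr(b+t\in A)\le e^\gamma\Pr(b\in A)\quad\text{for all }t\in K\text{ and Borel }A, \tag{3}
$$

and is $\infty$ if no such number exists. Condition (3) does not involve the shifts $-t$, so it permits one-sided noise.

## 3 Thinned Noise Augmentation

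### 3.1 Noise Augmentation Scheme

**Proposition 1.** Let $C$ be a closed convex cone with non-empty interior, and let $a^Tc>0$ for all $c\in C\setminus\{0\}$. Suppose that $K\subseteq\{t\in C:a^Tt\le V\}$. Then noise with density proportional to $\exp(-\gamma a^Tb/V)1_C(b)$ has shift constant at most $\gamma$.

The proof is in S.1. Table 1 interprets this noise as fake data. For a product of cones one uses independent copies, with $V$ bounding the sum of the block functionals. Adding a constant vector to $b$ does not change its shift constant.

**Table 1: Noise of Proposition 1 as fake data**

| Cone | $a^Tb$ | Noise |
|---|---|---|
| Non-negative orthant | $\sum_jb_j$ | Independent exponential pseudo-counts with mean $V/\gamma$ |
| Positive semidefinite $r\times r$ matrices | $\operatorname{tr}b$ | $\sum_{i=1}^{r+1}e_ie_i^T$, with independent rows $e_i\sim N(0,\frac{V}{2\gamma}I_r)$ |
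| $\{w(y,1):w\ge0,\ y\in\mathbb R^r,\ \lVert y\rVert\le1\}$ | $w$ | One point $y$ uniform in the ball, with a Gamma weight $w$ of shape $r+1$ and rate $\gamma/V$ |

### 3.2 Latent-Variable Models as Concave Problems

Suppose that a record $d$ and its latent variable $z$ have joint density $h(d,z)e^{-\theta^TT(d,z)}$, with $T$ bounded. A log-normalizer can be included as one more coordinate of $\theta$, paired with a constant statistic. We set $R=\infty$ outside the model. The loss is

$$
l(\theta|d)=-\log\int h(d,z)e^{-\theta^TT(d,z)}\,dz. \tag{4}
$$

We consider records for which this loss is finite at one $\theta$, and hence at all $\theta$. It is concave by Hölder's inequality, and its gradient is the imputed statistic $\mathbb E_\theta[T\mid d]$. Thus Assumption 1a holds with $K$ the closed convex hull of the range of $T$. All the non-convexity of the model is carried by $R$, which is unrestricted.

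The following examples include two losses that are not likelihoods.

**(a) Count models.** Let $\pi\in[0,1]^p$ be a concatenation of probability vectors, and let

$$
f_\pi(d)=\sum_z h(d,z)\prod_{j=1}^p\pi_j^{T_j(d,z)}. \tag{5}
$$

The sum is finite, and the $T_j$ are non-negative integers whose total is at most an integer $V\ge1$. With $\theta_j=-\log\pi_j$ and orthant noise, problem (1) becomes

$$
\hat\pi=\arg\max_\pi\Big\{\sum_{d\in D}\log f_\pi(d)+\sum_jb_j\log\pi_j\Big\}. \tag{6}
$$

This is maximum likelihood with random pseudo-counts. Mixture proportions and tables with missing or censored entries have $V=1$. A discrete Bayesian network has $V$ equal to its number of nodes, however many are hidden. A discrete hidden Markov model for sequences of length $L$ has $V=2L$.

**(b) Gaussian mixtures.** Let $\|x\|\le1$ and $\tilde x=(x,1)$, with all weights, means and covariances unknown. Define symmetric matrices $\theta_j$ by $\tilde x^T\theta_j\tilde x=-\log\{\pi_j\phi(x;\mu_j,\Sigma_j)\}$, where $\phi$ is the normal density. Use positive semidefinite noise for each component, with $V=2$. This noise also removes the singularities of the likelihood, so no lower bound on the variances is needed.

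**(c) $k$-means.** For $\|x\|\le1$, the loss $\min_j\|x-c_j\|^2$ is a minimum of affine functions of $\theta=(-2c_j,\|c_j\|^2)_{j\le k}$. The last row of Table 1, with $V=1$, attaches one weighted fake point to each center.

**(d) Regression with non-convex penalties.** Let $\|(x,y)\|^2\le V$ and take the loss $\rho((y-x^T\beta)^2)$. Here $\rho:\mathbb R\to\mathbb R$ is concave, non-decreasing and 1-Lipschitz, with $\rho(0)=0$. The squared, Huber, Cauchy and truncated losses have this form. The loss is concave in $\theta=vv^T$, where $v=(\beta,-1)$. Positive semidefinite noise adds the squared residuals of $\dim(\beta)+2$ Gaussian rows. Any lower semicontinuous penalty that is bounded below is allowed, including SCAD and $\ell_0$.

### 3.3 Computational Algorithm

> **Algorithm 1 (TNA).**
> **Input:** data $D$, retention probability $q$, and a noise law.
> 1. Keep each record independently with probability $q$. Call the result $D_q$.
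> 2. Draw $b$ once.
> 3. Return $\hat\theta(D_q,b)$. Keep $D_q$ and $b$ secret.

Step 3 may use any global solver and any number of iterations. Numerical error can be handled as in [5]. Suppose that the computed estimate is always within $\ell_1$ distance $\tau$ of the exact one. Add Laplace noise of scale $2\tau/\epsilon'$ to each coordinate. The resulting density is within a factor $e^{\epsilon'/2}$ of the density obtained from the exact estimate, so the extra privacy cost is at most $\epsilon'$.

### 3.4 Guarantees of DP in TNA

**Theorem 2 (one-sided bound).** Under Assumption 1 and (3), the mechanism $D\mapsto\hat\theta(D,b)$ is $\gamma$-dominated.

The proof is in S.2. Suppose that $\theta$ is optimal when $d$ is present. By (2), it remains optimal when $d$ is replaced by its imputed statistic $t$. The noise can absorb $t$ at the cost of a factor $e^\gamma$. The imputed values of the other records never have to be compared.

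**Theorem 3 (DP guarantees).** Let $K$ contain at least two points, let $b$ have a density and shift constant $\gamma$, and let $0<q\le1$. Algorithm 1 is $\epsilon$-DP for every problem satisfying Assumption 1 if and only if

$$
q\le1-e^{-\epsilon}\qquad\text{and}\qquad 1-q+qe^\gamma\le e^\epsilon. \tag{7}
$$

The proof is in S.3. The second condition is already necessary for releasing a noisy thinned sum of *observed* statistics. The first shows that thinning cannot be omitted: no noise law, however wide, gives pure DP on this class when $q=1$. Both conditions hold with equality at

$$
q=1-e^{-\epsilon},\qquad \gamma=\log(1+e^\epsilon). \tag{8}
$$

**Corollary 4.** With the choice (8), TNA is $\epsilon$-DP for every model (4) with bounded $T$, for any noise density satisfying (3) and any regularizer for which the minimum is almost surely attained. In particular, it is $\epsilon$-DP in examples (a)–(d).

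A suitable density always exists, for example the one proportional to $\exp(-\gamma\|b\|/\sup\|T\|)$. Attainment in (a)–(d) is checked in S.4. Since $\gamma>\log2$, the exponential pseudo-counts in (6) have mean below $1.45V$ for every $\epsilon$ and every sample size.

### 3.5 Release of Completed Data

A data curator may prefer to publish imputed data. Consider (4) with a finite latent space and any prior $\Pi$. Given records $d_1,\dots,d_m$ and noise $b$, draw $(\theta,z_1,\dots,z_m)$ from the law proportional to

$$
\Pi(d\theta)\,e^{-\theta^Tb}\prod_{i=1}^m h(d_i,z_i)e^{-\theta^TT(d_i,z_i)}. \tag{9}
$$

This is the posterior in which $b$ is treated as additional complete data. Assume that for each data set it is normalizable almost surely. The noise may now be discrete.

**Theorem 5 (private imputation).** Suppose that (3) holds with $K$ the range of $T$. The joint release of $\theta$ and $S=b+\sum_iT(d_i,z_i)$ is $\gamma$-dominated. When applied to $D_q$, it is $\epsilon$-DP under (7).

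The proof is in S.5. For a table with missing entries, a record is the set of cells compatible with what was observed. Geometric noise, with $\Pr(b_j=k)\propto e^{-\gamma k}$ for $k\ge0$, satisfies (3). Under (8) its mean is $1/(e^\gamma-1)=e^{-\epsilon}$. Hence the following procedure is $\epsilon$-DP for any prior on positive cell probabilities:

1. Discard each record with probability $e^{-\epsilon}$.
2. Add to each cell a geometric number of fake records with mean $e^{-\epsilon}$.
3. Impute all missing entries by one posterior draw and publish the completed table.

### 3.6 Recycling the Discarded Records

The choice (8) keeps 63% of the records at $\epsilon=1$ and 95% at $\epsilon=3$. If $\delta>0$ is allowed, every record can be used.

**Theorem 6 (recycling).** Assign each record independently and uniformly to one of $B$ folds, and keep the assignment secret. Run a $(\log2)$-dominated mechanism independently on each fold and release all $B$ outputs. The result is $(\epsilon,\delta)$-DP whenever

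$$
B\ge\frac{2\log(1/\delta)}{(1-e^{-\epsilon})^2}.
$$

The proof is in S.6. The theorem applies to the mechanisms of Theorems 2 and 5. The number of folds depends on neither the model nor the sample size.

### 3.7 Summary on TNA

Classical objective perturbation uses noise to hide a record's gradient and a ridge term to hide its curvature. In TNA, fake records limit how much more likely an output can become, and thinning limits how much less likely it can become. No Jacobian has to be bounded, so the loss need not be differentiable and the regularizer need not be convex.

## 4 Utility Analysis

In Sections 4.1 and 4.2 we use (6) and (8), with each $b_j$ equal to one plus an independent exponential variable of mean $V/\gamma$. The total pseudo-count $W=\sum_jb_j$ satisfies $\mathbb EW\le2.45pV$. Put $\bar\epsilon=\min\{\epsilon,1\}$, so that $0.63\bar\epsilon\le q\le\bar\epsilon$.

### 4.1 Excess Risk Bound

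**Lemma 7 (empirical risk bound).** In a count model with $m\ge1$ retained records,

$$
\sum_{i=1}^m\log f_{\hat\pi}(d_i)\ \ge\ \max_\pi\sum_{i=1}^m\log f_\pi(d_i)-1-W\log\{p(1+mV)\}.
$$

For mixture proportions we obtain a sharp population bound. A record is now a non-zero vector $x\in[0,\infty)^p$, the parameter $\pi$ lies in the simplex, and the loss is $-\log\pi^Tx$. If $x$ lists the values of $p$ known densities at an observation, this is KL aggregation of those densities. Indicator vectors give censored and incomplete data, and vectors of returns give log-optimal portfolios.

**Theorem 8 (minimax excess risk).**

a) Let the $n$ records and a test record $X$ be i.i.d. from any distribution. For every $\pi^*$ in the simplex, the $\epsilon$-DP estimate $\hat\pi$ satisfies

$$
\mathbb E\log\frac{\pi^{*T}X}{\hat\pi^TX}\ \le\ 10\log\Big(1+\frac{p}{(n+1)q}\Big).
$$

b) Let $p\ge3$, $n\bar\epsilon\ge1$ and $0\le\delta\le\epsilon$. For every $(\epsilon,\delta)$-DP estimator, there are a distribution and a $\pi^*$ for which this expectation is at least $\frac1{512}\log(1+p/(n\bar\epsilon))$.

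The proofs are in S.7 and S.8. The rate in part b is due to [20]; we include a proof for our sampling and adjacency conventions. The upper bound in [20] concerns records that are coordinate vectors. Part a shows that overlapping components, unbounded likelihood ratios and misspecification cost only a constant factor.

General-purpose private optimizers would first impose $\pi_j\ge\eta$. The loss then has range of order $\log(1/\eta)$ and gradient of order $1/\eta$. Because $\eta$ must shrink with $n$, their standard analyses do not give this rate.

### 4.2 Sample Complexity

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Theorem 9 (sample complexity).** Suppose that (5) is a probability density for every $\pi$, and that the $n\ge1$ records are i.i.d. from $f_{\pi^0}$. For a universal constant $C$,

$$
\mathbb E\,H^2(f_{\hat\pi},f_{\pi^0})\le C\,\frac{pV\log(2npV)}{n\bar\epsilon}.
$$

The proof is in S.9. Thus $\tilde O(pV/(\alpha\bar\epsilon))$ records suffice for expected squared Hellinger error $\alpha$. No identifiability, separation or lower bound on $\pi^0$ is required. We do not claim that the dependence on $V$ is optimal.

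### 4.3 Asymptotic Efficiency

Write the model as $\theta=u(\beta)$, with $\beta$ in an open Euclidean set. Call a problem with i.i.d. records *regular at* $\beta^0$ if the following hold:

- The loss is almost surely differentiable at $\beta^0$ and is Lipschitz near $\beta^0$ with a square-integrable constant.
- The expected loss is minimized at $\beta^0$ and has a second-order expansion there with non-singular Hessian.
- The functions $u$ and $R\circ u$ are finite and continuous at $\beta^0$.
- The unpenalized and augmented minimizers are both consistent.

Let $\Sigma$ be the asymptotic covariance of the non-private unpenalized estimator.

**Proposition 10.** In a regular problem, the TNA estimate satisfies $\sqrt n(\hat\beta-\beta^0)\Rightarrow N(0,\Sigma/q)$. For fixed $B\ge2$, the average $\bar\beta$ of the fold estimates in Theorem 6 satisfies $\sqrt n(\bar\beta-\beta^0)\Rightarrow N(0,\Sigma)$. If $\Sigma_{jj}>0$, the ordinary $t$ interval for $\beta_j^0$ computed from the $B$ fold estimates has asymptotically exact coverage.

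The proof is in S.10. The intervals are functions of released values, so they cost no further privacy.

## 5 Discussion

One draw of fake data, combined with random deletion, privatizes exact maximum likelihood and Bayesian imputation in latent-variable models. This achieves several aims of [1] beyond generalized linear models. The solver is unchanged, the noise can be one-sided, the regularizer is arbitrary, and no separate ridge term is needed.

There are three limitations. Privacy is proved for exact global minimizers and exact posterior draws, so an EM run stopped at a local optimum is not covered. The complete-data statistics must be bounded. Under pure DP, thinning inflates the asymptotic variance by $1/(1-e^{-\epsilon})$, which is substantial for small $\epsilon$. Theorem 3 shows that this thinning is unavoidable for the class as a whole, although particular models may need less. The results here are theoretical, and a numerical comparison with private EM remains to be done.

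## References

1. Y. Li and F. Liu. Noise-augmented privacy-preserving empirical risk minimization with dual-purpose regularizer and privacy budget retrieval and recycling. arXiv:2110.08676, 2021.
2. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
3. K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
4. D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
5. R. Iyengar et al. Towards practical differentially private convex optimization. IEEE S&P, 2019.
6. R. Redberg, A. Koskela and Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. NeurIPS, 2023.
7. D. Cortild and C. Cartis. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905, 2026.
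8. A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
9. S. Neel, A. Roth and Z. S. Wu. How to use heuristics for differential privacy. FOCS, 2019.
10. S. Neel, A. Roth, G. Vietri and Z. S. Wu. Oracle efficient private non-convex optimization. ICML, 2020.
11. A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. JRSS B, 1977.
12. M. Park, J. Foulds, K. Chaudhuri and M. Welling. DP-EM: differentially private expectation maximization. AISTATS, 2017.
13. D. Wang et al. Differentially private (gradient) expectation maximization algorithm with statistical guarantees. arXiv:2010.13520, 2020.
14. Z. Zhang and L. Zhang. High-dimensional differentially-private EM algorithm: methods and near-optimal statistical guarantees. arXiv:2104.00245, 2021.
15. J. Foulds, J. Geumlek, M. Welling and K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. UAI, 2016.
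16. F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
17. Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
18. M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
19. S. Das, J. Drechsler, K. Merrill and S. Merrill. Imputation under differential privacy. arXiv preprint, 2022.
20. J. Ye, V. Feldman and K. Talwar. Instance-optimality for private KL distribution estimation. arXiv:2505.23620, 2025.
21. N. Li, W. Qardaji and D. Su. On sampling, anonymization, and differential privacy. ASIACCS, 2012.
22. J. Gehrke, M. Hay, E. Lui and R. Pass. Crowd-blending privacy. CRYPTO, 2012.
23. S. Doudalis et al. One-sided differential privacy. arXiv:1712.05888, 2017.
24. B. Case, J. Honaker and M. Movahedi. The privacy-preserving padding problem. arXiv:2110.08177, 2021.
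25. V. Feldman, A. McMillan and K. Talwar. Counting on dummies: privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.
26. W. Jiang, C. Xie and Z. Zhang. Wishart mechanism for differentially private principal components analysis. AAAI, 2016.
27. V. Feldman and M. Shenfeld. Privacy amplification by random allocation. arXiv preprint, 2025.
28. A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC, 2011.
29. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
30. T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. NeurIPS, 2015.
31. W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics, 1995.
32. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

# Supplementary Materials

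## S.1 Proof of Proposition 1

The function is integrable because $a^Tc\ge c_0\|c\|$ on $C$ for some $c_0>0$. Call the density $\nu$ and let $t\in K$. If $\nu(b-t)>0$, then $b\in C+t\subseteq C$, and

$$
\nu(b-t)=e^{\gamma a^Tt/V}\nu(b)\le e^\gamma\nu(b).
$$

Integration gives (3). $\square$

For Table 1, the Wishart density with $r+1$ degrees of freedom and scale $\sigma^2I_r$ is proportional to $e^{-\operatorname{tr}b/(2\sigma^2)}$ on the positive semidefinite cone. In the last row, the map $(y,w)\mapsto w(y,1)$ has Jacobian $w^r$.

## S.2 Proof of Theorem 2

*Part I: a finite parameter set.* Restrict (1) to a finite set on which $R$ is finite. Two distinct points tie only when $b$ lies in a hyperplane, so ties have probability zero.

Fix a point $\theta$ of the set and choose $t\in K$ as in (2). This choice depends on $\theta$ and $d$, but not on $b$. Let $A$ and $A'$ be the sets of noise vectors for which $\theta$ is the unique minimizer on $D$ and on $D+d$, respectively. If $b\in A'$ and $\theta'\ne\theta$, then

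$$
\begin{aligned}
0&<J(\theta'|D)-J(\theta|D)+l(\theta'|d)-l(\theta|d)+b^T(\theta'-\theta)\\
&\le J(\theta'|D)-J(\theta|D)+(b+t)^T(\theta'-\theta).
\end{aligned}
$$

Hence $b+t\in A$. By (3),

$$
\Pr(b\in A')\le\Pr(b+t\in A)\le e^\gamma\Pr(b\in A).
$$

Summing over the points of an event proves the theorem in this case.

*Part II: the general case.* The set $\{(\theta,R(\theta)):R(\theta)<\infty\}$ is a subset of $\mathbb R^{p+1}$, so it has a countable dense subset. Let $\Theta_N$ consist of the $\theta$-coordinates of its first $N$ points. For a data set $E\in\{D,D+d\}$, define

$$
U(b)=\inf_\theta\{J(\theta|E)+b^T\theta\},\qquad U_N(b)=\min_{\theta\in\Theta_N}\{J(\theta|E)+b^T\theta\}.
$$

Finite concave losses are continuous, so $U_N(b)\to U(b)$ for every $b$.

The function $U$ is concave, and it is almost surely finite at $b$ by Assumption 1b. The boundary of a convex set is Lebesgue null. A concave function is differentiable almost everywhere in the interior of the set where it is finite [29, Theorem 25.5]. Thus $U$ is almost surely differentiable at $b$. Fix such a $b$.

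Any minimizer $\theta$ satisfies $U(b')\le U(b)+(b'-b)^T\theta$ for all $b'$, so it equals $\nabla U(b)$. This proves uniqueness and measurability.

Likewise, a minimizer $\theta_N$ over $\Theta_N$ satisfies

$$
v^T\theta_N\ge\frac{U_N(b+sv)-U_N(b)}{s}\qquad(v\in\mathbb R^p,\ s>0).
$$

Let $N\to\infty$ and then $s\downarrow0$ to obtain $\liminf_Nv^T\theta_N\ge v^T\nabla U(b)$. Using both $v$ and $-v$ gives $\theta_N\to\hat\theta(E,b)$.

For bounded continuous $\varphi\ge0$, Part I and dominated convergence now give

$$
\mathbb E\varphi(\hat\theta(D+d,b))\le e^\gamma\,\mathbb E\varphi(\hat\theta(D,b)).
$$

Decreasing limits extend this inequality to indicators of closed sets. Inner regularity extends it to all Borel sets. $\square$

## S.3 Proof of Theorem 3

*Sufficiency.* Let $P$ denote the output laws of any $\gamma$-dominated mechanism, and let $Q$ denote its output laws after thinning. Averaging over $D_q$ gives

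$$
Q_D=\mathbb E P_{D_q},\qquad Q_{D+d}=(1-q)\,\mathbb E P_{D_q}+q\,\mathbb E P_{D_q+d}.
$$

Therefore

$$
(1-q)Q_D\le Q_{D+d}\le(1-q+qe^\gamma)Q_D. \tag{10}
$$

Theorem 2 and (7) give $\epsilon$-DP.

*Necessity of the second condition.* Take records $t\in K$, with $l(\theta|t)=t^T\theta$ and $R(\theta)=\|\theta\|^2/2$. The output is minus the sum of $b$ and the retained records. Comparing $\{t\}$ with the empty data set gives

$$
(1-q)\Pr(b\in A)+q\Pr(b+t\in A)\le e^\epsilon\Pr(b\in A)
$$

for all $t$ and $A$. Hence $e^\gamma\le(e^\epsilon-1+q)/q$.

*Necessity of the first condition.* Choose distinct $t_0,t_1\in K$. Put $v=t_1-t_0$ and $l(\theta|d)=\min\{t_0^T\theta,t_1^T\theta\}$. Let $s$ be a point in the support of $b^Tv$. Define

$$
R(0)=0,\qquad R(\pm v)=\|v\|^2/4\mp s,\qquad R=\infty\text{ elsewhere}.
$$

Assumption 1 holds. On the empty data set, the output is $0$ whenever $|b^Tv-s|<\|v\|^2/4$, and this event has positive probability.

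We have $l(v|d)+l(-v|d)=-\|v\|^2$. When $d$ is retained, the objective values at $v$ and $-v$ therefore sum to $-\|v\|^2/2$. The value at $0$ is zero, so $0$ is never returned. Thus $Q_{\{d\}}(\{0\})=(1-q)Q_\emptyset(\{0\})$, and $\epsilon$-DP forces $1-q\ge e^{-\epsilon}$. $\square$

## S.4 Proof of Corollary 4

The general statement follows from Section 3.2, Theorem 2 and (10). In (a)–(d), the supergradients lie in the stated cones and satisfy $a^Tt\le V$, so Proposition 1 applies. It remains to check attainment.

In (a), the losses are bounded below, and $-\sum_jb_j\log\pi_j$ tends to infinity when any $\pi_j$ tends to zero. In (c) and (d), the noise term is almost surely a coercive quadratic in the centers or in $\beta$. The remaining terms are lower semicontinuous and bounded below.

In (b), each noise block is almost surely positive definite. It can therefore be written as $w_j\mathbb E[(Y_j,1)(Y_j,1)^T]$, where $w_j>0$ and $Y_j$ has some mean $y_j$ and covariance $C_j\succ0$. With $\Omega_j=\Sigma_j^{-1}$, its contribution to the objective is a constant plus

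$$
w_j\Big\{-\log\pi_j-\tfrac12\log\det\Omega_j+\tfrac12\operatorname{tr}(\Omega_jC_j)+\tfrac12(\mu_j-y_j)^T\Omega_j(\mu_j-y_j)\Big\}.
$$

Each real record has loss at least $-\frac12\sum_{j,k}\log^+\lambda_k(\Omega_j)$, where $\lambda_k$ denotes an eigenvalue. On a sublevel set, the trace terms therefore bound all eigenvalues above, and the log-determinant terms bound them away from zero. The means are then bounded and the weights are bounded away from zero. The sublevel sets are compact, so the minimum is attained. $\square$

## S.5 Proof of Theorem 5

Fix $D$, $d$ and an event $A$. Let $Z(b)\in(0,\infty]$ be the normalizing constant of (9) on $D$. When it is finite, let $F(b)$ be the probability that $(\theta,S)\in A$, and let $\mathbb E_b$ denote expectation under (9) on $D$. Write $h_z=h(d,z)$ and $t_z=T(d,z)$, omitting all $z$ with $h_z=0$. By (3), each $Z(b+t_z)$ is almost surely finite.

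On $D+d$ with noise $b$, the new record receives the latent value $z$ with probability $h_zZ(b+t_z)/\sum_yh_yZ(b+t_y)$. Given $z$, the pair $(\theta,S)$ has the same law as on $D$ with noise $b+t_z$. Define

$$
\omega_z(b)=\frac{h_zZ(b)}{\sum_yh_yZ(b-t_z+t_y)},
$$

and set $\omega_z(b)=F(b)=0$ if $Z(b)=\infty$. Applying (3) to each term gives

$$
P_{D+d}(A)=\sum_z\mathbb E[\omega_z(b+t_z)F(b+t_z)]\le e^\gamma\,\mathbb E\Big[F(b)\sum_z\omega_z(b)\Big]. \tag{11}
$$

Let $r_z(\theta)=h_ze^{-\theta^Tt_z}/\sum_yh_ye^{-\theta^Tt_y}$. Since $Z(b-t_z+t_y)=Z(b)\,\mathbb E_be^{\theta^T(t_z-t_y)}$, Jensen's inequality gives

$$
\omega_z(b)=\frac1{\mathbb E_b[1/r_z(\theta)]}\le\mathbb E_b\,r_z(\theta).
$$

Hence $\sum_z\omega_z(b)\le1$, and (11) yields $P_{D+d}(A)\le e^\gamma P_D(A)$. The DP statement follows from (10). $\square$

## S.6 Proof of Theorem 6

Condition on the folds $D_1,\dots,D_B$ of the common records. Without $d$, the output law is $P=\bigotimes_kP_{D_k}$. With $d$, it is the uniform mixture $P'$ of the $B$ laws obtained by adding $d$ to one fold. Thus

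$$
\frac{dP'}{dP}=\bar L=\frac1B\sum_{k=1}^BL_k,\qquad L_k=\frac{dP_{D_k+d}}{dP_{D_k}}.
$$

Under $P$, the $L_k$ are independent, have mean one and lie in $[0,2]$. For every event $A$,

$$
\begin{aligned}
P'(A)-e^\epsilon P(A)&\le\mathbb E_P(\bar L-e^\epsilon)_+\le P(\bar L>e^\epsilon),\\
P(A)-e^\epsilon P'(A)&\le\mathbb E_P(1-e^\epsilon\bar L)_+\le P(\bar L<e^{-\epsilon}).
\end{aligned}
$$

Since $e^\epsilon-1\ge1-e^{-\epsilon}$, Hoeffding's inequality bounds each right side by $\exp\{-B(1-e^{-\epsilon})^2/2\}\le\delta$. Averaging over the folds completes the proof. $\square$

## S.7 Proof of Lemma 7

Put $\eta=1/(1+mV)$. Given $\pi$, obtain $\pi'$ by mixing each probability vector with the uniform vector, giving the latter weight $\eta$. Then $\pi'_j\ge\eta/p$ and $f_{\pi'}\ge(1-\eta)^Vf_\pi$.

Compare $\hat\pi$ with $\pi'$ in (6). Since $\sum_jb_j\log\hat\pi_j\le0$,

$$
\sum_i\log f_{\hat\pi}(d_i)\ge\sum_i\log f_\pi(d_i)+mV\log(1-\eta)-W\log(p/\eta).
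$$

Finally, $mV\log(1-\eta)=-mV\log(1+1/(mV))\ge-1$. $\square$

## S.8 Proof of Theorem 8

*Part a.* We use a leave-one-out argument with leverage scores, in the spirit of [30]. Fix $b$ and records $x_1,\dots,x_N$. Let $\pi$ solve (6) on all of them, and let $\pi'=\pi^{(i)}$ solve it without $x_i$. Both solutions are interior. Their first-order conditions are, for every $j$,

$$
\sum_k\frac{x_{kj}}{\pi^Tx_k}+\frac{b_j}{\pi_j}=N+W,\qquad
\sum_{k\ne i}\frac{x_{kj}}{\pi'^Tx_k}+\frac{b_j}{\pi'_j}=N-1+W. \tag{12}
$$

Multiply the first equation by $\pi_j^*$ and sum over $j$. Jensen's inequality then gives

$$
\frac1N\sum_k\log\frac{\pi^{*T}x_k}{\pi^Tx_k}\le\log(1+W/N). \tag{13}
$$

Put $s_k=\pi'^Tx_k/\pi^Tx_k$, $u_j=\pi'_j/\pi_j$ and $\psi(s)=s+1/s-2=(s-1)^2/s$. Multiply the two equations in (12) by $\pi'_j$ and $\pi_j$, respectively. Summing over $j$ and adding gives

$$
\sum_{k\ne i}\psi(s_k)+\sum_jb_j\psi(u_j)=1-s_i. \tag{14}
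$$

In particular, $s_i\le1$. Since $s_i$ is a weighted average of the $u_j$, some $u_j$ is at most $s_i$. The function $\psi$ decreases on $(0,1]$ and $b_j\ge1$, so (14) gives $\psi(s_i)\le1-s_i$. Hence $s_i\ge1/2$.

For $k\ne i$, (14) now gives $\psi(s_k)\le1/2$, and so $s_k\le2$. It follows that

$$
\sum_k(s_k-1)^2\le2(1-s_i)+(1-s_i)^2\le\tfrac52(1-s_i). \tag{15}
$$

Let $g_k=x_k/\pi^Tx_k$, $G=\sum_kg_kg_k^T$ and $\lambda_i=g_i^TG^+g_i$, where $G^+$ is the pseudoinverse. Then $\sum_i\lambda_i=\operatorname{rank}G\le p$. Also $s_k-1=g_k^T(\pi'-\pi)$, and $g_i$ lies in the range of $G$. By Cauchy–Schwarz,

$$
(1-s_i)^2\le\lambda_i\sum_k(s_k-1)^2.
$$

With (15), this gives $1-s_i\le\frac52\lambda_i$. Since $\log(1/s_i)\le(1-s_i)/s_i$ and $s_i\ge1/2$, we have $\log(1/s_i)\le\min\{\log2,5\lambda_i\}$. Combining this with (13),

$$
\frac1N\sum_i\log\frac{\pi^{*T}x_i}{\pi^{(i)T}x_i}\le\log(1+W/N)+\min\{\log2,5p/N\}. \tag{16}
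$$

Condition on the number $m$ of retained records, and take $N=m+1$ by including the test record. By exchangeability, the expectation of the left side of (16) is the conditional excess risk. Each summand is at most $\log(N+W)$ by (12), so this expectation is well defined.

Let $y=p/((n+1)q)$. For $m\sim\mathrm{Bin}(n,q)$ we have $\mathbb E[1/(m+1)]\le1/((n+1)q)$. Jensen's inequality and the independence of $W$ and $m$ bound the excess risk by

$$
\log(1+2.45y)+\min\{\log2,5y\}.
$$

The second term is at most $\log(1+5y/\log2)$. Since $\log(1+cy)\le c\log(1+y)$ for $c\ge1$, and $2.45+5/\log2<10$, part a follows.

*Part b.* Use coordinate vectors as records, with distribution $\pi^*$. The excess risk is then $\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)$. Put

$$
p'=\lfloor(p-1)/2\rfloor\ge p/4,\quad s=\min\{p',\lfloor n\bar\epsilon\rfloor\},\quad L=\lfloor p'/s\rfloor,\quad a=\frac1{16n\bar\epsilon}.
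$$

Form $s$ disjoint groups of $2L$ symbols. In each group, independently choose one symbol uniformly and give it mass $a$. Give the remaining mass to one symbol outside the groups.

In the identity

$$
\mathrm{KL}(\pi^*\|\hat\pi)=\sum_j\{\pi_j^*\log(\pi_j^*/\hat\pi_j)-\pi_j^*+\hat\pi_j\},
$$

all terms are non-negative. A group $\mathcal G$ with chosen symbol $j$ contributes $a\log(a/\hat\pi_j)-a+\hat\pi(\mathcal G)$. On the event $E_j=\{\hat\pi_j\le\hat\pi(\mathcal G)/(L+1)\}$, this contribution is at least $a\log(L+1)$. For every output, at least half of the events $E_j$, $j\in\mathcal G$, occur.

Adding or removing one record changes the output law by at most $\min\{1,\epsilon+\delta\}\le2\bar\epsilon$ in total variation. Changing the chosen symbol of one group replaces $na$ records in expectation. It therefore changes the output law by at most $4\bar\epsilon na=1/4$. Comparing with one fixed choice, the event $E_j$ for the chosen symbol has average probability at least $1/4$. The average risk is thus at least

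$$
\frac{s}{64n\bar\epsilon}\log(L+1).
$$

Now let $y=p/(n\bar\epsilon)$. If $p'\le n\bar\epsilon$, this bound is at least $y\log2/256\ge\log(1+y)/512$. Otherwise $s\ge n\bar\epsilon/2$ and $L+1\ge\max\{2,y/4\}$. Then $(L+1)^4\ge1+y$, and the same bound follows. $\square$

## S.9 Proof of Theorem 9

We combine Lemma 7 with a standard bracketing argument [31]. Condition on $m\ge1$, and write $f_0=f_{\pi^0}$ and $N=pVm$. Round each coordinate of $\hat\pi$ up to a multiple of $1/N$. Let $\bar f$ be the expression (5) at the rounded vector.

There are at most $N^p$ possible functions $\bar f$, and $\bar f\ge f_{\hat\pi}$. Each rounded probability vector has sum at most $1+p/N$. Comparing with the renormalized vector gives

$$
\int\bar f\le(1+p/N)^V\le e^{1/m}\le1+2/m.
$$

For each possible function $f$, put

$$
A_f=\int\sqrt{ff_0},\qquad Y_f=\frac12\sum_i\log\frac{f(d_i)}{f_0(d_i)}-m\log A_f.
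$$

Then $\mathbb Ee^{Y_f}=1$, so $\mathbb EY_{\bar f}\le p\log N$. Moreover,

$$
-\log A_f\ge1-A_f\ge\tfrac12H^2(f,f_0)-1/m.
$$

With $\Lambda=1+W\log\{p(1+mV)\}$, Lemma 7 gives $Y_{\bar f}\ge\frac m2H^2(\bar f,f_0)-1-\Lambda/2$. Hence

$$
m\,\mathbb EH^2(\bar f,f_0)\le2p\log N+\mathbb E\Lambda+2.
$$

Also $H^2(f_{\hat\pi},\bar f)\le\int(\bar f-f_{\hat\pi})\le2/m$. The triangle inequality gives

$$
m\,\mathbb EH^2(f_{\hat\pi},f_0)\le4p\log N+2\mathbb E\Lambda+8.
$$

The conditional risk is therefore at most $C'pV\log(2npV)/(m+1)$ for a universal $C'$. This also holds for $m=0$, since $H^2\le2$. Averaging over $m$ as in S.8 proves the theorem. $\square$

## S.10 Proof of Proposition 10

We use [32, Theorem 5.23]. Under the first two regularity conditions, it applies to any consistent estimator whose total loss on $m$ records is within $o_P(1)$ of the minimum. It states that such an estimator satisfies

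$$
\sqrt m(\hat\beta-\beta^0)=-M^{-1}m^{-1/2}\sum_{i=1}^m\nabla_\beta l(u(\beta^0)|d_i)+o_P(1),
$$

where $M$ is the Hessian of the expected loss.

Let $\tilde\beta$ be the unpenalized minimizer, and put $g(\beta)=R(u(\beta))+b^Tu(\beta)$. The total loss at the augmented minimizer $\hat\beta$ exceeds its minimum by at most $g(\tilde\beta)-g(\hat\beta)$. This is $o_P(1)$ by consistency and continuity, because the law of $b$ does not depend on $m$. Thus $\sqrt m(\hat\beta-\beta^0)\Rightarrow N(0,\Sigma)$.

Under thinning, $m/n\to q$ in probability and the selection is independent of the records. This gives the first limit.

Under recycling, each fold contains a fraction of the records that tends to $1/B$, and the folds are independent given the assignment. The vectors $\sqrt{n/B}(\hat\beta_k-\beta^0)$ therefore converge jointly to $B$ independent $N(0,\Sigma)$ vectors. By the continuous mapping theorem, $\sqrt n(\bar\beta-\beta^0)\Rightarrow N(0,\Sigma)$, and the studentized $j$th coordinate converges to the $t$ distribution with $B-1$ degrees of freedom. $\square$
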